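# How Many Clean Entries Does Robust PCA with Side Information Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust PCA with side information recovers a low rank matrix $XH_0Y^T$ from a corrupted copy, given the feature matrices $X$ and $Y$. Existing guarantees require the corruption to be sparse, and either randomly placed or evenly spread over rows and columns. We ask how many entries must stay clean if nothing is assumed about the positions, signs or sizes of the errors, and we find the exact number. Let the features be $n\times d$ Gaussian matrices with $d\le cn$, let $H_0$ have rank $r$, and let the corruption be any matrix fixed independently of the features. We give a polynomial time algorithm that recovers $H_0$ exactly whenever at most $(n-d+1)(n-r+1)-2$ entries are corrupted. If one more corrupted entry is allowed, no estimator can do so. Thus about $(d+r-2)n$ clean entries suffice wherever they lie, and the statistical and computational thresholds coincide. We also show that the standard convex program, suitably weighted, needs only $O(nd)$ clean entries.

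## 1. Introduction

In robust principal component analysis (robust PCA), one observes an $n\times n$ matrix

$$R=L_0+S_0$$

and wishes to separate the low rank part $L_0$ from the corruption $S_0$ (Candès et al., 2011). Chiang et al. (2016) added side information to this problem. In their model each row and each column comes with $d$ features, and $L_0=XH_0Y^T$ for known feature matrices $X,Y$. They studied how the features raise the admissible rank of $L_0$, and kept the usual assumption that $S_0$ is sparse with uniformly random support.

Without features, an assumption of this kind is unavoidable. A single fully corrupted row cannot be repaired, and a low rank $S_0$ cannot be told apart from the signal. With features, neither objection applies: a lost row can be predicted from its features, and a low rank matrix unrelated to the features does not resemble $XHY^T$. This suggests a question. *If the only thing known about $S_0$ is its number of nonzero entries, how large may that number be?*

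For Gaussian features we answer this question exactly. Let $r$ be the rank of $H_0$ and put

$$N_*=(n-d+1)(n-r+1).$$

Our contributions are the following.

- For $d\le cn$, a polynomial time algorithm removes any fixed corruption with at most $N_*-2$ nonzero entries. When $d=o(n)$, this is a $1-o(1)$ fraction of the matrix.
- With $N_*-1$ corrupted entries, recovery is impossible regardless of running time.
- The convex program of Chiang et al. (2016), with a suitable weight, is exact once $O(nd)$ entries in arbitrary positions are clean.

**Connection to prior work.** For deterministic supports, the guarantees for robust PCA with features allow $O(n/d)$ errors per row and column (Niranjan et al., 2017) or $O(n/r^{3/2})$ (Xue et al., 2017). These results, like that of Chiang et al. (2016), hold for fixed features under incoherence conditions, so neither their models nor ours contains the other. Without features, almost all entries may be corrupted if the errors have independent random positions and signs (Chen et al., 2013; d'Orsi et al., 2021a). Those bounds need on the order of $n^{3/2}\sqrt r$ clean entries or more.

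The closest work concerns regression with oblivious outliers. With $n$ Gaussian measurements and $d$ unknowns, a convex estimator succeeds from $O(\sqrt{nd})$ clean responses (d'Orsi et al., 2021b). One can apply this to each row of $R$, but a bound on the total count then guarantees success only at order $n^{3/2}\sqrt d$ clean entries. The result does not apply to the whole matrix, because the measurements $x_iy_j^T$ are dependent, and its version for fixed designs needs independent symmetric noise. In ordinary regression, Diakonikolas et al. (2025) give statistical query evidence that efficient algorithms cannot reach the information-theoretic threshold. We show that in the bilinear problem they reach it exactly.

Finally, the matrices $XHY^T$ form a real product code (Elias, 1954) of minimum distance $(n-d+1)^2$. Unique decoding from worst-case errors stops at half the distance; see Gopalan et al. (2011) for list decoding. For $r=d$, our algorithm corrects oblivious errors up to the distance minus two.

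**Organization of the paper.** Section 2 gives the model, and Section 3 gives the theorems and the algorithm. Section 4 describes the proof and states its main lemmas. Section 5 concludes. Complete proofs are in the Appendix.

## 2. Problem Setup

We write $|v|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|\cdot\|_0$ for the number of nonzero entries. A *Gaussian matrix* has independent $N(0,1)$ entries. A *line* is a row or a column.

### 2.1. Robust PCA with Features

We observe $X,Y\in\mathbb R^{n\times d}$, with rows $x_i^T$ and $y_j^T$, together with

$$R=XH_0Y^T+S_0,\qquad \operatorname{rank}H_0=r .$$

An entry is *clean* if $S_0$ vanishes there. Once the features are orthonormalized, the program PCPF of Chiang et al. (2016) is equivalent to

$$\min_{H}\ \|XHY^T\|_*+\lambda\|R-XHY^T\|_1. \tag{1}$$

Minimizing only the second term gives the least absolute deviations (LAD) fit, which is a linear program.

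### 2.2. Assumptions

**Random features.** The matrices $X,Y$ are independent and Gaussian. An example is $L_0=UV^T$ with Gaussian factors, where each factor is padded with $d-r$ irrelevant Gaussian columns and the columns are then mixed by an unknown rotation.

**Oblivious corruption.** The pair $(H_0,S_0)$ is arbitrary, but is fixed before $X,Y$ are drawn. Something of this kind is necessary. Section 4.1 exhibits two signals that differ in only $N_*$ entries, so an adversary who sees the features can confuse them with $\lceil N_*/2\rceil$ errors.

**Model of computation.** The data are real numbers, and we use exact real arithmetic. Sampling a Gaussian or Cauchy variable, rounding to a power of two, and solving a linear program of polynomial size are allowed operations. Ties in linear programs are broken by a fixed rule.

## 3. Main Results and Algorithm

**Theorem 1 (Main result: exact recovery).** *For every $\delta\in(0,1)$ there are $c>0$ and a randomized algorithm with the following property. Let $1\le r\le d\le cn$, let $H_0$ have rank $r$, and let*

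$$\|S_0\|_0\le N_*-2 .$$

*Given $(R,X,Y,r)$, the algorithm returns $H_0$ with probability at least $1-\delta$. It uses at most $C_\delta n^{C}$ operations, where $C$ is absolute.*

If the rank is unknown, the algorithm can be run with $r=d$. It then recovers a matrix of any rank from up to $(n-d+1)^2-2$ errors.

**Theorem 2 (One more error is too many).** *For all $1\le r\le d\le n$ there is a distribution of $(H_0,S_0)$, independent of $(X,Y)$, with $\operatorname{rank}H_0=r$ and $\|S_0\|_0=N_*-1$, under which every estimator returns $H_0$ with probability at most $4N_*^{-1/6}$.*

The exact number of clean entries needed is therefore

$$n^2-N_*+2=(d+r-2)n-(d-1)(r-1)+2 .$$

For comparison, uninformative features correspond to $d=n$, where $N_*=n-r+1$. Side information multiplies this quantity by $n-d+1$.

The convex program attains the right order.

**Theorem 3 (Exact recovery by PCPF).** *There is an absolute constant $C$ such that, for $d\le n$ and $1\le t\le n$, the following holds. If at least $Cn(d+t+\sqrt r/\lambda)$ entries are clean, then $H_0$ is the unique solution of (1) with probability at least $1-Ce^{-t}$.*

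For $\lambda\ge d^{-1/2}$ and $t=d$, this asks for $O(nd)$ clean entries. With the customary $\lambda=n^{-1/2}$, any fixed fraction of clean entries suffices for all $r\le d\le c'n$, where $c'$ depends on the fraction.

### 3.1. Solving the Problem at the Threshold

The algorithm first decodes and removes all lines with more than $\beta n$ clean entries, for a small constant $\beta$. This either determines $H_0$ or leaves a problem of the following form.

**Definition.** A *$\beta$-spread instance* is $R=XHY^T+S$, where $H\in\mathbb R^{q\times q}$ and $S$ are fixed, $X,Y$ are independent Gaussian matrices with between $n/2$ and $n$ rows, and $2\le q\le\beta^2n$. The zero set $Z$ of $S$ must satisfy $|Z|\ge(1-\beta)n(q-1)$ and have at most $\beta n$ entries in each line.

Algorithm 1 solves such instances. It uses the weight function

$$w(s)=\frac1{1+s^2},$$

constants $p,T,\tau,\zeta$, and a finite set $\Psi$ of piecewise linear functions. The constants and $\Psi$ depend only on $\delta$. Put $M=nq$ and $M_T=(p/T)^2M$.

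> **Algorithm 1: decoding a spread instance**
>
> 1. Label all lines independently: *pilot* and *test* with probability $p$ each, $1,\dots,T$ with probability $p/T$ each, and *final* otherwise. A *block* is the set of entries whose row and column both carry a given label.
> 2. Start a list of candidates with the LAD fit of the pilot block.
> 3. Compute the LAD residuals of the whole matrix. For each power of two $h$ within a factor $n^7$ of the magnitude of some nonzero residual, do the following with $R/h$ in place of $R$.
>    - (a) Add independent standard Cauchy noise to a copy of the pilot block, and let $H^{(0)}$ be its LAD fit.
>    - (b) Fit each row with a numerical label by LAD, using only the pilot columns. Discard the row if its residual $\rho$ has $\sum_jw(\rho_j)>\zeta n$. Treat columns symmetrically.
>    - (c) For each $(\psi_1,\dots,\psi_T)\in\Psi^T$, compute for $t=1,\dots,T$
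>
>      $$H^{(t)}=H^{(t-1)}+\frac{\tau}{M_T}\sum\psi_t\big(R_{ij}-x_i^TH^{(t-1)}y_j\big)\,x_iy_j^T,$$
>
>      summing over the surviving entries of block $t$. Then minimize
>
>      $$\sum_{\text{final block}}w\big(R_{ij}-x_i^TH^{(T)}y_j\big)\,\big|R_{ij}-x_i^TH'y_j\big| \tag{2}$$
>
>      over $H'$, and add $h$ times the minimizer to the list.
> 4. Return a candidate that fits some entry of the test block exactly.

There are $O(n^2\log n)$ values of $h$ and a constant number of sequences in (c), so the running time is polynomial.

## 4. The Sketch of Proof

Throughout, $z_{ij}(\Theta)=x_i^T\Theta y_j$.

### 4.1. Reduction to a Spread Instance

The number $N_*$ has a simple origin. Choose $u\neq0$ orthogonal to $d-1$ of the $x_i$, and choose $v\neq0$ in the row space of $H_0$ and orthogonal to $r-1$ of the $y_j$. Adding $uv^T$ to $H_0$ does not increase the rank, and it changes only $N_*$ entries of $L_0$.

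In this example the clean entries fill whole lines. Such lines are easy to decode, by part (a) of the next lemma. That part is an $\ell_1$ version of a theorem of d'Orsi et al. (2021b).

**Lemma 1 (LAD).** *Let $X,Y$ be independent Gaussian matrices with at most $n$ rows and $q\le n$ columns. Let $h\ge0$ and $1\le t\le n$. Each of the following holds with probability at least $1-Ce^{-t}$.*

*(a) If a fixed vector $s$ has at least $C\sqrt{n(q+t)}$ entries of magnitude at most $h$, then every minimizer of $\|s-Yv\|_1$ has $|v|\le4h$.*

*(b) If $S$ is fixed and $E=\{(i,j):|S_{ij}|\le h\}$ has $|E|\ge Cn(q+t)$, then for all $\Theta$,*

$$\|S-X\Theta Y^T\|_1-\|S\|_1\ge|E|\big(\tfrac12\|\Theta\|_F-2h\big).$$

*In particular, the LAD fit has Frobenius error at most $4h$.*

Each decoded line uses up at most $n$ clean entries, and it also removes a dimension from the unknown. Keeping track of both effects gives the reduction.

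**Lemma 2 (Reduction).** *Fix $\beta,\delta\in(0,1/3)$ and let $c$ be small enough. Under the hypotheses of Theorem 1, a polynomial time procedure, which fails with probability at most $\delta$, either finds $H_0$ or reduces its recovery to a $\beta$-spread instance.*

### 4.2. The Clean Entries Control Every Direction

Lemma 1(b) does not solve a spread instance, because it needs a large multiple of $nq$ clean entries. In a spread instance, every row may have fewer clean entries than unknowns. The clean entries nevertheless determine $H$ stably.

**Lemma 3 (Lower bound on clean entries).** *For every $\delta>0$ there are $\varepsilon,\kappa>0$ such that the following holds for all sufficiently small $\beta$. Let $X,Y$ be independent Gaussian matrices with at most $n$ rows and $q$ columns, where $2\le q\le\beta^2n$. Let $Z$ be a fixed set of at least $(1-\varepsilon)n(q-1)$ entries, with at most $\beta n$ in each line. With probability at least $1-C\delta$,*

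$$\sum_{(i,j)\in Z}|z_{ij}(\Theta)|\ge\kappa\, nq\,\|\Theta\|_F\quad\text{for all }\Theta .$$

### 4.3. Construction of the Estimate

We choose the scale $h$ so that the total weight $\sum w(S_{ij}/h)$ is a large constant times $M$. At this scale the Cauchy noise moves enough entries near zero for Lemma 1(b) to apply, which gives an estimate with error $O(h)$.

The weighted program (2) suppresses the remaining errors. However, its weights are biased toward the current estimate, and we can show that it is exact only when the error is at most $\gamma h$ for a small constant $\gamma$. We close this gap with a bounded number of gradient steps, using functions obtained by deconvolution.

**Lemma 4 (Score functions).** *For $\gamma,\nu\in(0,1)$ there is a finite set $\Psi\ni0$ of compactly supported piecewise linear functions with the following property. Let $\Delta$ be a matrix of any size with $\gamma\le\|\Delta\|_F\le4$, and let $z=x^T\Delta y$ for independent standard Gaussian vectors $x,y$. Then some $\psi\in\Psi$ satisfies*

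$$\mathbb E[z\,\psi(s+z)]\ge\mathbf 1\{s=0\}-\nu\,w(s)\quad\text{for all }s\in\mathbb R .$$

With this $\psi$, each clean entry moves the estimate toward $H$ on average, and no error value can move it far the other way. The steps concentrate only if no line carries much weight. Step 3(b) enforces this.

**Lemma 5 (Screening).** *For $p,\eta\in(0,1)$ there are $\zeta>0$ and $\eta'\in(0,\eta)$ such that the following holds when $\beta$ is small enough and $2\le q\le\beta^2n$. Let $s$ be a fixed vector of length at most $n$, and let $J$ contain each index independently with probability $p$. Let $\rho$ be an LAD residual of $s_J$ on an independent Gaussian matrix $Y_J$ with $q$ columns. With probability at least $1-Ce^{-\sqrt n}$,*

$$\sum_jw(s_j)>\eta n\ \Rightarrow\ \sum_{j\in J}w(\rho_j)>\zeta n,\qquad \sum_jw(s_j)\le\eta'n\ \Rightarrow\ \sum_{j\in J}w(\rho_j)\le\zeta n .$$

These lemmas lead to the following statement, which together with Lemma 2 proves Theorem 1 after rescaling $\delta$.

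**Lemma 6 (Validity of Algorithm 1).** *For every $\delta>0$, the parameters of Algorithm 1 and $\beta>0$ can be chosen so that the algorithm returns $H$ on every $\beta$-spread instance with probability at least $1-C\delta$.*

### 4.4. Discussions

An informal count suggests why there is no computational gap. Convex regression with $n^2$ independent measurements and $d^2$ unknowns needs about $\sqrt{n^2d^2}=nd$ clean responses, far more than the roughly $d^2$ that identify the answer. The product structure raises the worst-case information-theoretic requirement to the same order $nd$. Moreover, the patterns responsible for this are concentrated on a few lines, which are easy to decode.

Several tools are borrowed. Decoding a product code line by line goes back to Elias (1954). Lemma 4 adapts the deconvolution kernels of Stefanski and Carroll (1990). The proof of Lemma 3 compares trace moments with those of Wishart matrices, in the spirit of Haagerup and Thorbjørnsen (1999). Using a fresh block at each step is the device behind the golfing scheme (Gross, 2011).

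## 5. Conclusions

With Gaussian side information and oblivious errors, the corruption in robust PCA need not be sparse, random or evenly spread. The largest number of errors that can always be removed is $(n-d+1)(n-r+1)-2$, and it is attained in polynomial time. The constants in Algorithm 1 are very large, so we regard it as a proof of tractability, and PCPF as the practical method. We do not know whether the threshold can be attained efficiently for every ratio $d/n<1$.

## 6. Appendix

### 6.1. Preliminaries

Constants $C$ are absolute unless they carry a subscript. We may assume that $\delta$ is small. "With large probability" means with probability at least $1-C\delta$. Note that $2\le q\le\beta^2n$ forces $n$ to be large when $\beta$ is small.

We use Gaussian concentration for Lipschitz functions and the following standard facts (see Vershynin, 2018). Here the $g_j\in\mathbb R^q$ are independent standard Gaussian vectors, and $a=(a_j)$ is fixed and nonnegative.

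**(G1)** For $m\ge k$, the singular values of an $m\times k$ Gaussian matrix lie between $\sqrt m-\sqrt k-t$ and $\sqrt m+\sqrt k+t$. Each bound fails with probability at most $e^{-t^2/2}$.

**(G2)** By Bernstein's inequality and a net,

$$\mathbb E\Big\|\sum a_j(g_jg_j^T-I)\Big\|\le C\big(\sqrt q\,|a|+q\max a_j\big).$$

Hence $\mathbb E\|\sum a_jg_jg_j^T\|\le C(\sum a_j+q\max a_j)$.

**(G3)** The variable $\sup_{|v|=1}\big|\sum a_j(|\langle v,g_j\rangle|-\sqrt{2/\pi})\big|$ is $|a|$-Lipschitz in $(g_j)$. By symmetrization and contraction, its mean is at most $C\sqrt q\,|a|$.

**(G4)** For $z=x^T\Delta y$ with $x,y$ independent standard Gaussian vectors, $\mathbb Ez^2=\|\Delta\|_F^2$ and $\mathbb E|z|^k\le C_k\|\Delta\|_F^k$.

We also need

$$w(s+z)\le2(1+z^2)w(s),\qquad |w(s+z)-w(s)|\le w(s)|z|(1+|z|). \tag{3}$$

The first inequality is $1+s^2\le2(1+z^2)(1+(s+z)^2)$. The second follows from $w(s)-w(s+z)=w(s)w(s+z)\,z\,(2(s+z)-z)$ and $2|u|w(u)\le1$.

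### 6.2. Proof of Lemma 1 and Theorem 3

For small entries we use $|s-z|-|s|\ge|z|-2h$. For all other entries we use $|s-z|-|s|\ge-\operatorname{sgn}(s)z$.

*Proof of 1(a).* Let $E$ index the small entries, and let $\sigma$ be the sign vector of $s$, set to zero on $E$. With the stated probability, both $|Y^T\sigma|$ and the variable in (G3) for $a=\mathbf 1_E$ are at most $C\sqrt{n(q+t)}$. Since $\sqrt{2/\pi}>1/2$, a large enough constant in the hypothesis gives

$$\|s-Yv\|_1-\|s\|_1\ge|E|(|v|/2-2h)\quad\text{for all }v.\qquad\square$$

*Proof of 1(b).* Let $m_i$ be the number of entries of $E$ in row $i$. Let $e_i$ be the variable in (G3) for the vectors $y_j$ and the indicator of those entries. For $\|\Theta\|_F=1$,

$$\sum_E|z_{ij}(\Theta)|\ge\sum_i\big(\sqrt{2/\pi}\,m_i-e_i\big)|\Theta^Tx_i| .$$

The norm of $e=(e_i)$ is $\sqrt{|E|}$-Lipschitz in $Y$, and $\mathbb E|e|^2\le Cq|E|$. So, with the stated probability,

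$$\sum_ie_i|\Theta^Tx_i|\le|e|\,\|X\|\le C\sqrt{n(q+t)|E|}.$$

Next, $\sqrt{2/\pi}\,|\Theta^Tx_i|=\mathbb E_g|\langle x_i,\Theta g\rangle|$ for a standard Gaussian vector $g$. Concavity of the square root gives $\sqrt{2/\pi}\le\mathbb E|\Theta g|\le1$. Apply (G3) to the $x_i$ with weights $m_i$, noting that $\sum m_i^2\le n|E|$, and average over $g$. Altogether, uniformly in $\Theta$,

$$\sum_E|z_{ij}(\Theta)|\ge\tfrac2\pi|E|-C\sqrt{n(q+t)|E|}.$$

Finally, let $\Sigma$ be the sign matrix of $S$, set to zero on $E$. Concentration in $X$ and then in $Y$ gives

$$\|X^T\Sigma Y\|_F\le C\sqrt{q+t}\,\|\Sigma Y\|_F\le C(q+t)n .$$

Since $2/\pi>1/2$, the claim follows. $\square$

*Proof of Theorem 3.* Let $m$ entries be clean, and let $L_0=U\Sigma V^T$ be a reduced SVD. The matrix $UV^T$ is a subgradient of the nuclear norm at $L_0$, and its Frobenius norm is $\sqrt r$. By (G1) we may assume $\|X\|,\|Y\|\le4\sqrt n$. By Lemma 1(b) with $h=0$, replacing $H_0$ by $H_0+\Theta$ increases (1) by at least $(\lambda m/2-16n\sqrt r)\|\Theta\|_F$. This is positive for $\Theta\ne0$. $\square$

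### 6.3. Proof of Lemma 2

Call a line *heavy* if it has more than $\beta n$ clean entries. The sets $A$ of heavy rows and $B$ of heavy columns depend only on $S_0$.

**Finding the heavy lines.** Row $i$ of $R$ is $Y(H_0^Tx_i)$ plus a fixed vector $s$. Fit it by LAD. If the row is heavy, the fit is exact by Lemma 1(a) with $h=0$ and $t=\sqrt n$.

Almost surely, an incorrect fit of any row has at most $d\le\beta n$ zero residuals. Indeed, let $|J|=d+1$. If $s_J=0$, then $Y_J$ is injective, and if $s_J\ne0$, then $[Y_J,s_J]$ is nonsingular. In both cases $s_J=Y_Jv$ has no solution $v\ne0$.

Counting zero residuals therefore identifies $A$, and likewise $B$. We also learn $X_AH_0$ and $H_0Y_B^T$. The failure probability is at most $Cne^{-\sqrt n}\le\delta$, since $n\ge1/c$. From here on we analyze the procedure that is handed these correct values, so no conditioning on success is involved.

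**The remaining unknown.** Put $a=|A|$ and $b=|B|$. By transposing, assume $a\ge b$. If $a\ge r$, let $V$ be the row space of $X_AH_0$, which almost surely equals that of $H_0$. Otherwise let $V=\mathbb R^d$.

Compute from the decoded lines a matrix $H_1$ that agrees with them and has its rows in $V$. Then

$$H_0=H_1+PHQ^T,$$

where $P$ and $Q$ are orthonormal bases of $\ker X_A$ and $V\cap\ker Y_B$, and $H$ is unknown. If $a\ge d$ or $b\ge r$, one of these spaces is zero, and we are done.

Otherwise put $\alpha=d-1-a\ge0$ and $\alpha'=r-1-b\ge0$. The matrix $H$ has $\alpha+1$ rows. It has $\alpha'+1$ columns if $a\ge r$, and $d-b\le\alpha+\alpha'+1$ columns if $a<r$. Its larger dimension $q$ therefore satisfies $q-1\le\alpha+\alpha'$.

On $A^c\times B^c$ we observe

$$R'=R-XH_1Y^T=(XP)H(YQ)^T+S_0 .$$

Conditionally on $X_A,Y_B$, the matrix $H$ is fixed, and the new features $x_i'=P^Tx_i$ and $y_j'=Q^Ty_j$ are independent standard Gaussian vectors. The number of clean entries in $A^c\times B^c$ is at least

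$$(n-d+1+\alpha)(n-r+1+\alpha')-N_*+2\ \ge\ (q-1)(n-d+1)+2 . \tag{4}$$

If $q=1$, consider the ratios $R'_{ij}/(x_i'y_j')=H+(S_0)_{ij}/(x_i'y_j')$. Almost surely, two distinct entries have equal ratios only if both are clean. By (4) there are at least two clean entries, so $H$ is the unique repeated ratio.

If $q\ge2$, append fresh Gaussian columns to the narrower feature matrix, which pads $H$ with zeros. By (4), the result is a $\beta$-spread instance when $c\le\beta^2$. $\square$

When the procedure is run with $r=d$, either $a\ge d$ or $V=\mathbb R^d$. The rank is then never used, which justifies the remark after Theorem 1.

### 6.4. Proof of Lemma 3

We first prove an $\ell_2$ lower bound. We then show that the $\ell_2$ norm cannot be large while the $\ell_1$ norm is very small.

Let $\varepsilon$ be a small multiple of $\delta$, and let $q_0=q_0(\varepsilon)$ be large. Put $M=nq$ and $D=\lceil\beta n\rceil$, so that $M\le D^2$ and $Dq\le2\beta M$.

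Set $k=\lceil(1-4\varepsilon)q\rceil$ if $q\ge q_0$, and $k=1$ otherwise. Split the entries of $Z$ in each row into groups of size $k$, and discard the leftovers. At least $\varepsilon M$ entries remain, since nothing is lost when $k=1$, and at least $n(3\varepsilon q-1)$ remain otherwise. After discarding whole groups, we may assume $\varepsilon M\le|Z|\le M$.

**Step 1: an $\ell_2$ bound.** Put $\Xi_i=x_ix_i^T-I$ and $\Upsilon_j=y_jy_j^T-I$. The quadratic form $\sum_Zz_{ij}(\Theta)^2$ has matrix

$$|Z|\,I+\sum_Z\Xi_i\otimes I+\sum_ZI\otimes\Upsilon_j+A_Z,\qquad A_Z=\sum_Z\Xi_i\otimes\Upsilon_j .$$

By (G2), the two middle terms have expected norm at most $C(\sqrt{qD|Z|}+qD)\le C\sqrt\beta M$.

For $A_Z$ we use Wick's formula. Subtracting $I$ deletes exactly the pairings that join the two copies of $x_i$ within one factor $\Xi_i$. Hence

$$\mathbb E\operatorname{tr}(\Xi_{i_1}\cdots\Xi_{i_{2q}})=\sum_\pi c_\pi\,\mathbf 1\{\ell\mapsto i_\ell\text{ is constant on each part of }\pi\},$$

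where $\pi$ ranges over partitions of $[2q]$, and $c_\pi\ge0$ depends only on $\pi$ and $q$. Consequently

$$\mathbb E\operatorname{tr}A_Z^{2q}=\sum_{\pi,\pi'}c_\pi c_{\pi'}\hom(\Gamma_{\pi,\pi'},Z).$$

Here $\Gamma_{\pi,\pi'}$ is the bipartite multigraph on the parts of $\pi$ and $\pi'$ with one edge for each $\ell\in[2q]$, and $\hom$ counts its side-preserving homomorphisms into $Z$.

A connected component with $v$ vertices has at most $|Z|D^{v-2}\le D^v$ homomorphisms. The bound $D^v$ is attained when $Z$ is replaced by $[D]\times[D]$. Therefore, by (G1),

$$\mathbb E\|A_Z\|^{2q}\le\Big(\mathbb E\operatorname{tr}\Big(\sum_{i\le D}\Xi_i\Big)^{2q}\Big)^2\le q^2(CDq)^{2q}.$$

So $\mathbb E\|A_Z\|\le C\beta M$. For small $\beta$, Markov's inequality shows that with large probability

$$\sum_Zz_{ij}(\Theta)^2\ge|Z|/2\quad\text{whenever }\|\Theta\|_F=1. \tag{5}$$

**Step 2: one group.** For a matrix $G$ with $q$ columns, define

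$$b(G)=\sup_{|v|=1}\big(|Gv|^2-\Lambda_1\|Gv\|_1\big)_+ .$$

We claim that $\mathbb E\,b(G)\le100\varepsilon k$ for a $k\times q$ Gaussian $G$, if $\Lambda_1=\Lambda_1(\varepsilon)$ is large. For $q<q_0$, this follows from $b(G)\le\|G\|^2\mathbf 1\{\|G\|>\Lambda_1\}$.

Let $q\ge q_0$ and $s=\lfloor\varepsilon^3q\rfloor$, and fix a set $I$ of $s$ rows. The kernel of $G_{I^c}$ has dimension at most $5\varepsilon q$ and is independent of $G_I$. Also $k\le(1-3\varepsilon)q$. By (G1), except with probability $2e^{-\varepsilon^2q/2}$:

- the nonzero singular values of $G_{I^c}$ are at least $\varepsilon\sqrt q/2$;
- the restriction of $G_I$ to $\ker G_{I^c}$ has norm at most $4\sqrt{\varepsilon q}$.

There are at most $e^{\varepsilon^2q/4}$ sets $I$. So, except with probability $3e^{-\varepsilon^2q/4}$, both properties hold for all $I$, and $\|G\|\le3\sqrt q$.

On this event, suppose that a unit vector $v$ has $|Gv|^2>\Lambda_1\|Gv\|_1$. Then $\|Gv\|_1\le9q/\Lambda_1$. Let $I$ index the $s$ coordinates of $Gv$ of largest magnitude, so that $|G_{I^c}v|\le9q/(\Lambda_1\sqrt s)$. For large $\Lambda_1$, the first property puts $v$ within distance $\sqrt\varepsilon$ of $\ker G_{I^c}$. The second then gives $|Gv|\le7\sqrt{\varepsilon q}$.

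Thus $b(G)\le49\varepsilon q$ on the event, and $b(G)\le\|G\|^2$ always. For large $q_0$, we get $\mathbb E\,b(G)\le50\varepsilon q\le100\varepsilon k$.

**Step 3: summing over rows.** Let $Y_i$ have rows $y_j^T$ for $(i,j)\in Z$. Put $a_i=\|Y_i\|^2$ and $b_i=b(Y_i)\le a_i$. Both quantities are subadditive over groups. By Markov's inequality and (G1), with large probability

$$\sum b_i\le100\varepsilon|Z|/\delta,\qquad\sum a_i\le Cq_0|Z|/\delta,\qquad\max a_i\le16D .$$

Condition on such a $Y$. For any $\Lambda_2>0$, considering the cases $|v|\le\Lambda_2$ and $|v|>\Lambda_2$ gives

$$|Y_iv|^2\le\Lambda_1\Lambda_2\|Y_iv\|_1+b_i|v|^2+2a_i\big(|v|^2-\Lambda_2^2/2\big)_+ .$$

Take $v=\Theta^Tx_i$ with $\|\Theta\|_F=1$. Then $|v|^2=\sum_\ell\sigma_\ell^2\langle u_\ell,x_i\rangle^2$, where $\sigma_\ell$ and $u_\ell$ are the singular values and left singular vectors of $\Theta$. Since $\sum\sigma_\ell^2=1$, convexity yields

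$$\sum_Zz_{ij}(\Theta)^2\le\Lambda_1\Lambda_2\sum_Z|z_{ij}(\Theta)|+\sup_{|u|\le1}Q(u), \tag{6}$$

where

$$Q(u)=\sum_i\Big[b_i\langle u,x_i\rangle^2+2a_i\big(\langle u,x_i\rangle^2-\Lambda_2^2/2\big)_+\Big].$$

Let $\mathcal N$ be a $\frac12$-net of the unit sphere with at most $5^q$ points. The unit ball lies in the convex hull of $2\mathcal N$, and $Q$ is convex. So it suffices to bound $Q(2u)$ for $u\in\mathcal N$.

The summands $V_i$ of $Q(2u)$ are independent, and $0\le V_i\le192Dg_i^2$ with $g_i=\langle u,x_i\rangle$. Therefore

$$\mathbb E\,e^{V_i/(768D)}\le1+\frac{\mathbb E[V_ie^{g_i^2/4}]}{768D},\qquad\mathbb E[V_ie^{g_i^2/4}]\le Cb_i+f(\Lambda_2)a_i,$$

where $f(\Lambda_2)\to0$ as $\Lambda_2\to\infty$. Chernoff's bound and a union bound give, with large probability,

$$\sup_{|u|\le1}Q(u)\le C\sum b_i+f(\Lambda_2)\sum a_i+C_\delta Dq .$$

Each term is at most $|Z|/12$, by the choice of $\varepsilon$, then $\Lambda_2$, then $\beta$. Now (5) and (6) prove the lemma with $\kappa=\varepsilon/(4\Lambda_1\Lambda_2)$. $\square$

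### 6.5. Proof of Lemma 4

Fix $F(s)=\int\hat F(\omega)\cos(\omega s)\,d\omega$ with $F\ge0$, $F(0)=1$, and $\hat F$ smooth, even and compactly supported. A normalized convolution square of an even bump function serves as $\hat F$. Then $F\le Cw$. For large $\Lambda=\Lambda(\nu)$,

$$\chi(s):=F(\Lambda s)-F(s)/\Lambda\ \ge\ \mathbf 1\{s=0\}-\tfrac\nu2w(s).$$

The transform $\hat\chi(\omega)=(\hat F(\omega/\Lambda)-\hat F(\omega))/\Lambda$ vanishes at zero. So $\hat\chi(\omega)/\omega$ is smooth and compactly supported.

Let $\sigma_\ell$ be the singular values of $\Delta$. The variable $z$ is symmetric, with characteristic function $\phi(\omega)=\prod_\ell(1+\sigma_\ell^2\omega^2)^{-1/2}$. Hence $\mathbb E[z\sin\omega z]=-\phi'(\omega)=\omega g(\omega)$, where

$$g(\omega)=\phi(\omega)\sum_\ell\frac{\sigma_\ell^2}{1+\sigma_\ell^2\omega^2}\ \ge\ \frac{\gamma^2e^{-8\omega^2}}{1+16\omega^2}.$$

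Define

$$\psi_\Delta(s)=\int\frac{\hat\chi(\omega)}{\omega g(\omega)}\sin(\omega s)\,d\omega .$$

Since $\mathbb E[z\sin\omega(s+z)]=\omega g(\omega)\cos\omega s$, we have $\mathbb E[z\psi_\Delta(s+z)]=\chi(s)$.

It remains to pass to a finite family. We have $g(\omega)=\int_0^1\mathbb E[z^2\cos(t\omega z)]\,dt$, so by (G4) each derivative of $g$ is bounded uniformly in $\Delta$. Integration by parts then gives

$$|\psi_\Delta(s)|\le C_{\gamma,\nu}(1+s^4)^{-1},\qquad|\psi_\Delta'(s)|\le C_{\gamma,\nu}.$$

Hence, for any $\nu'>0$, each $\psi_\Delta$ is within $\nu'w$ pointwise of a compactly supported piecewise linear function whose nodes and values lie in a fixed finite grid. Let $\Psi$ consist of all such functions. By (3) and (G4), the replacement changes $\mathbb E[z\psi(s+z)]$ by at most $C\nu'w(s)$. Take $C\nu'\le\nu/2$. $\square$

### 6.6. Proof of Lemma 5

Suppose that $\sum w(s_j)>\eta n$. Then at least $\eta n/2$ entries have $|s_j|\le h:=\sqrt{2/\eta}$. With the stated probability, at least $p\eta n/4$ of them lie in $J$, we have $\|Y_J\|\le4\sqrt n$, and Lemma 1(a) gives $\rho=s_J-Y_Jv$ with $|v|\le4h$.

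Thus $|Y_Jv|^2\le256h^2n$. So at most $p\eta n/8$ coordinates of $Y_Jv$ exceed $h'=h\sqrt{2048/(p\eta)}$ in magnitude. It follows that

$$\sum_Jw(\rho_j)\ge\tfrac18p\eta n\,w(h+h')=:2\zeta n .$$

Now suppose that $\sum w(s_j)\le\eta'n$. For a centered Gaussian $g$ of any variance and any real $u$,

$$\mathbb E\,w(u-g)\le C\sqrt{w(u)}.$$

This is trivial for $|u|\le1$. For $|u|>1$, the region $|g|\le|u|/2$ contributes at most $4w(u)$. Outside it, the density of $g$ is at most $1/|u|$, and $\int w=\pi$.

By Cauchy–Schwarz, $\sum_Jw(s_j-\langle y_j,v\rangle)$ therefore has mean at most $C\sqrt{\eta'}\,n$ for each fixed $v$ and $J$. The function $w$ is a mixture of indicators of intervals $[-u,u]$, and the slabs $\{(y,s):|s-\langle y,v\rangle|\le u\}$ have VC dimension $O(q)$. Symmetrization and the VC bound show that the supremum over $v$ of the deviation from the mean has expectation at most $C\sqrt{nq}$. By bounded differences, it exceeds this by $n^{3/4}$ with probability at most $e^{-2\sqrt n}$. Hence

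$$\sum_Jw(\rho_j)\le C(\sqrt{\eta'}+\beta)n+n^{3/4}\le\zeta n$$

for small $\eta'$ and $\beta$. $\square$

### 6.7. Proof of Lemma 6

Take $\varepsilon,\kappa$ from Lemma 3 and put $p=\varepsilon/24$. The other constants are chosen in the order

$$K,\quad\gamma,\quad\Psi,\quad(\tau,T),\quad\eta,\quad(\eta',\zeta),\quad\beta,$$

where $K$ is a large integer. Each depends only on $\delta$ and on those before it.

Entries in different rows and different columns fall into a given block independently. This gives the following fact.

**(B)** Let $u_{ij}\ge0$ be fixed, with total $U$ and line sums at most $D$. Their sum over a block whose label has probability $p'$ has mean $p'^2U$ and variance at most $2DU$.

We have $|Z|\ge M/3$. By (B) and Chebyshev's inequality, with large probability the test block contains a clean entry, the pilot block contains at least $p^2|Z|/2$, and the final block contains at least $(1-\varepsilon)n(q-1)$.

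**Step 1: it suffices to put $H$ on the list.** In step 3(b), we compute the residual of row $i$ by minimizing $\|\rho\|_1$ subject to $\Pi\rho=\Pi R_{i,J}$. Here $J$ is the set of pilot columns, and $\Pi$ projects onto $\operatorname{col}(Y_J)^\perp$. Since $\Pi R_{i,J}=\Pi S_{i,J}$, the screening at a fixed scale depends only on $S$, the labels and the pilot features.

For each fixed $h$ and $(\psi_t)$, the resulting candidate is independent of the test features, given the labels. The same is true of the candidate from step 2. If such a candidate $H'$ differs from $H$, then $z_{ij}(H'-H)=S_{ij}$ has probability zero for each test entry. There are only countably many choices of $h$ and $(\psi_t)$, so almost surely no wrong candidate passes step 4. The true matrix $H$ passes.

If $|Z|>KM$, step 2 produces $H$, by Lemma 1(b) with $h=0$ and $t=\log(1/\delta)$. We assume from now on that $|Z|\le KM$.

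**Step 2: a good scale is tried.** The function $W(h)=\sum w(S_{ij}/h)$ increases continuously from $|Z|$ to the number of entries, which exceeds $KM+1$ for small $\beta$. Define $h_*$ by $W(h_*)=KM+\frac12$, and let $h$ be the power of two in $(h_*/2,h_*]$. Both numbers are deterministic. Since $W(2h)\le4W(h)$,

$$KM/4\le W(h)\le2KM . \tag{7}$$

Entries with $|S_{ij}|>nh_*$ contribute less than $1$ in total to $W(h_*)$. So at least $KM$ entries have $|S_{ij}|\le nh_*$. By Lemma 1(b), with large probability the error $\Delta$ of the LAD fit of the whole matrix satisfies $\|\Delta\|_F\le4nh_*$. By (G1), we may also assume $|z_{ij}(\Delta)|\le16n\|\Delta\|_F$ for all $i,j$. There are two cases.

- If $\|\Delta\|_F\ge h_*/n^4$, Lemma 3 gives a clean entry whose residual has magnitude between $h_*/n^6$ and $64n^2h_*$.
- Otherwise every $|z_{ij}(\Delta)|$ is at most $h_*/(2n^2)$. Some entry has $h_*/n^2\le|S_{ij}|\le n^2h_*$, since otherwise $W(h_*)$ would be within $n^{-2}$ of an integer. The residual at that entry is within a factor $2$ of $|S_{ij}|$ in magnitude.

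In both cases the algorithm tries $h$. We now study the computation at this deterministic scale, without conditioning on its being tried. Rescale so that $h=1$, and write $w_{ij}=w(S_{ij})$. The *weight* of a set of entries is the sum of its $w_{ij}$.

**Step 3: the initial estimate.** For a standard Cauchy variable $\xi$, (3) gives $\Pr(|s+\xi|\le1)\ge w(s)/7$. So the number of pilot entries with $|S_{ij}+\xi_{ij}|\le1$ has mean $\mu\ge p^2KM/28$. Its variance is at most $2n\mu$, because only entries sharing a line are dependent. For large $K$, Chebyshev's inequality and Lemma 1(b) give, with large probability,

$$\|H-H^{(0)}\|_F\le4 .$$

**Step 4: screening.** By Lemma 5 and a union bound, with large probability step 3(b) discards every examined line of weight above $\eta n$, and keeps every examined line of weight at most $\eta'n$.

Let $Z'$ be the set of clean entries whose row and column both have weight at most $\eta'n$. By (7), at most $4KM/(\eta'n)$ lines have larger weight. Each of them contains at most $\beta n$ clean entries, so $|Z'|\ge M/4$ for small $\beta$.

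Apply (B) to $Z'$, and also to the $w_{ij}$ restricted to entries whose row and column both have weight at most $\eta n$. For $\eta$ and $\beta$ small in terms of $K,T,p,\delta$, it follows with large probability that, for every $t\le T$, the set $E_t$ of surviving entries of block $t$ satisfies

$$|E_t\cap Z|\ge M_T/8,\qquad\sum_{E_t}w_{ij}\le3KM_T,\qquad\text{each line of }E_t\text{ has weight at most }\eta n. \tag{8}$$

The sets $E_t$ depend only on the labels and the pilot features.

**Step 5: the gradient steps.** Take $\Psi$ from Lemma 4 with $\nu=1/(48K)$. Condition on the labels, the Cauchy noise, and the features labeled pilot or $1,\dots,t-1$. Then $\Delta=H-H^{(t-1)}$ and $E_t$ are fixed, and the features labeled $t$ are fresh.

Suppose that $\gamma\le\|\Delta\|_F\le4$. Let $\psi_t=\psi$ be the function that Lemma 4 provides for $\Delta$, and put

$$G=\sum_{E_t}V_{ij},\qquad V_{ij}=\psi\big(S_{ij}+z_{ij}(\Delta)\big)\,x_iy_j^T .$$

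By Lemma 4 and (8),

$$\langle\mathbb EG,\Delta\rangle\ge M_T/8-3K\nu M_T=M_T/16 .$$

Since $|\psi|\le C_\Psi w$, (3) and (G4) show that $\psi(S_{ij}+z_{ij}(\Delta))$ has $L^4$ norm at most $C_\Psi w_{ij}$. For an isotropic random vector $y$ and a scalar $f$, we have $|\mathbb E[fy]|\le(\mathbb Ef^2)^{1/2}$. Together with Cauchy–Schwarz, these facts give

$$\|\mathbb EV_{ij}\|_F\le C_\Psi w_{ij},\qquad\mathbb E\|V_{ij}\|_F^2\le C_\Psi q^2w_{ij}^2,\qquad\mathbb E\big\|\mathbb E[V_{ij}\mid x_i]\big\|_F^2\le C_\Psi qw_{ij}^2 .$$

The last bound also holds with $y_j$ in place of $x_i$. Terms with no common line are independent, and two terms in one line are independent given the feature vector of that line. By (8), it follows that $\|\mathbb EG\|_F\le3KC_\Psi M_T$ and

$$\mathbb E\|G-\mathbb EG\|_F^2\le3KC_\Psi M_T\,(q^2+2q\eta n)\le9KC_\Psi\,\eta M^2 .$$

For small $\eta$, we get $\|G-\mathbb EG\|_F\le M_T/128$ with probability at least $1-\delta/T$. In that case $\langle G,\Delta\rangle\ge M_T/32$ and $\|G\|_F\le C_1M_T$, where $C_1=3KC_\Psi+1$ does not depend on $T$. With $\tau=1/(32C_1^2)$,

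$$\|H-H^{(t)}\|_F^2\le\|\Delta\|_F^2-\frac\tau{16}+C_1^2\tau^2=\|\Delta\|_F^2-\frac\tau{32}.$$

If instead $\|\Delta\|_F<\gamma$, take $\psi_t=0$. With $T=\lceil512/\tau\rceil$, we conclude that $\|H-H^{(T)}\|_F\le\gamma$ with large probability. The sequence $(\psi_t)$ chosen here does not depend on the final features, and the algorithm tries every sequence.

**Step 6: the last program is exact.** Condition on everything except the final features, and put $\Delta=H-H^{(T)}$. All sums below run over the final block. The weights in (2) are $\hat w_{ij}=w(S_{ij}+z_{ij}(\Delta))$. Replacing $H$ by $H+\Theta$ increases (2) by at least

$$\sum_Z|z_{ij}(\Theta)|-\Big\|\sum w_{ij}\operatorname{sgn}(S_{ij})x_iy_j^T\Big\|_F\|\Theta\|_F-\sum|\hat w_{ij}-w_{ij}|\,|z_{ij}(\Theta)| . \tag{9}$$

We bound the three terms, each with large probability and uniformly in $\Theta$.

The first term is at least $\kappa M\|\Theta\|_F$, by Lemma 3.

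The matrix in the second term has expected squared norm $q^2\sum w_{ij}^2\operatorname{sgn}(S_{ij})^2\le2Kq^2M\le2K\beta^2M^2$. So this term is at most $C_\delta\sqrt K\beta M\|\Theta\|_F$.

By Cauchy–Schwarz, the third term is at most

$$\Big(\sum\frac{(\hat w_{ij}-w_{ij})^2}{w_{ij}}\Big)^{1/2}\Big(\sum w_{ij}z_{ij}(\Theta)^2\Big)^{1/2}.$$

By (3), (G4) and (7), the first sum has mean at most $C\gamma^2KM$. The second sum is at most $\|\sum_ia_ix_ix_i^T\|\,\|\Theta\|_F^2$, where $a_i=\|\sum_jw_{ij}y_jy_j^T\|\le\|Y\|^2$. Applying (G2) twice gives

$$\mathbb E\Big\|\sum_ia_ix_ix_i^T\Big\|\le C\Big(\sum w_{ij}+nq\Big)\le CKM .$$

So the third term is at most $C_\delta\gamma KM\|\Theta\|_F$.

Choose $\gamma$ so that $C_\delta\gamma K\le\kappa/3$. This involves only $\delta$ and $K$, as the order of constants requires. For small $\beta$, (9) is then positive for every $\Theta\ne0$. Hence $H$ is the unique minimizer of (2), and it enters the list. $\square$

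### 6.8. Proof of Theorem 2

Let $H_0=[G,\ 0]$, where $G$ is a $d\times r$ Gaussian matrix. Let $A$ be the first $d-1$ rows and $B$ the first $r-1$ columns. The set $A^c\times B^c$ has $N_*$ entries; pick one of them, $e_*$, uniformly at random. Let $S_0$ have independent $N(0,1)$ entries on the other $N_*-1$, and let it vanish elsewhere.

Choose unit vectors $u\in\ker X_A$ and $v\in\ker Y_B$, as functions of $X_A$ and $Y_B$, with $v$ supported on the first $r$ coordinates. Then $g=u^TH_0v$ is standard Gaussian and independent of $(X,Y,H_0-guv^T)$. We reveal this triple to the estimator. It determines $R$ outside $A^c\times B^c$, so the remaining data are

$$\rho=g\,a+S_0|_{A^c\times B^c}\in\mathbb R^{N_*},\qquad a_{ij}=(x_i^Tu)(y_j^Tv).$$

An estimator that finds $H_0$ also finds $g$, and hence finds $e_*$ as the only zero of $\rho-ga$. It thus suffices to bound the probability of guessing $e_*$.

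Given the revealed triple and $e_*=e$, the vector $\rho$ is centered Gaussian with covariance

$$\Sigma_e=I-\mathbf 1_e\mathbf 1_e^T+aa^T\ \preceq\ \Sigma:=I+aa^T .$$

We have $\det\Sigma_e=a_e^2$ and $\det\Sigma=1+|a|^2$. So the density of $N(0,\Sigma_e)$ is at most $\sqrt{1+|a|^2}/|a_e|$ times that of $N(0,\Sigma)$. The events that the guess equals $e$ are disjoint, so their probabilities under $N(0,\Sigma)$ sum to at most one. For any $s>0$, the success probability is therefore at most

$$\Pr(|a_{e_*}|\le s)+\frac{\mathbb E\sqrt{1+|a|^2}}{sN_*}\ \le\ 2\sqrt s+\frac{\sqrt{1+N_*}}{sN_*},$$

where we used that each $a_e$ is a product of two independent standard Gaussians. Taking $s=N_*^{-1/3}$ gives the bound $4N_*^{-1/6}$. $\square$
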